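\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\textbf{Low Power Image Labeling by Walking in Single File}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
We consider an $n \times n$ mesh-connected computer in which each processor holds one pixel and a constant number of words, and only $s$ processors may be active at once.
Stout showed that the connected components of the image can be labeled in $O((n^2 \log 2s)/s)$ time for $1 \leq s \leq n \log n$.
We give a short, self-contained proof of this theorem.
Subimages are merged by messages which walk their borders in single file, each replacing one label by another.
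No sorting or general graph algorithm is needed, and one argument covers the whole range of $s$.
\bigskip

\section{Introduction}

Labeling the connected components of an image is among the oldest problems studied for grids of processors; see~\cite{AlPr92} for a survey.
Nassimi and Sahni~\cite{NaSa80} used divide-and-conquer to solve it in $O(n)$ time on a fully powered $n \times n$ mesh.
A large chip, however, may be unable to run all of its processors together.
Stout~\cite{StoutPeak,Stout22} therefore studied the time needed when at most $s$ of them are active.
His main result~\cite[Theorem~1]{Stout22} is that labeling can be done in $O((n^2 \log 2s)/s)$ time for $1 \leq s \leq n \log n$.

That proof merges four labeled squares by forming a graph from the labels along their common borders, moving it to a small central submesh, and simulating there an optimal mesh algorithm for the components of an arbitrary graph.
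This subroutine, found by Stout and contemporaneously by Reif~\cite{Stout15}, is substantial.
It is a recursive spanning forest algorithm, which calls a recursive tree labeling algorithm, which in turn calls optimal mesh sorting~\cite{ThKu77}.
A further construction, merging many squares at once, deals with $s > n$.

Here we remove the subroutine, the transfer of the graph, the simulation, and the second construction.
The borders in an $m \times m$ square have only $O(m)$ pixels, while merging is allowed $O(m^2)$ energy.
This is enough for every border pixel to send a message past every other one, with the data left where it is.
If the messages follow one another along a fixed route then they behave as though they had been broadcast one at a time, and the most naive serial method suffices: for each edge, replace the larger of its two labels by the smaller, everywhere on the route.

The ingredients are familiar.
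We keep from~\cite{NaSa80,Stout22} the recursion on quadrants, and from~\cite{Stout22} the use of depth-first search at the bottom and of an upward pass followed by a downward one.
The replacement rule is the folklore ``quick-find'' method.
Pipelined linear arrays were used for graph components by Savage~\cite{Savage81}, and for relabeling pixels by Nicol~\cite{Nicol93}, among others.
Our contribution is to run such a pipeline in place along the borders, on a timetable which adjusts to the power available.

Section~\ref{sec:fundamentals} gives the model and the timetable, Section~\ref{sec:image} proves the theorem, and Section~\ref{sec:final} discusses variations and limitations.
The proofs use no outside results.

\section{Fundamentals} \label{sec:fundamentals}

The model is that of~\cite{Stout22}.
Processors form a synchronous $n \times n$ grid, with $n \geq 2$ a power of 2.
Each knows its coordinates and has $O(1)$ words of $O(\log n)$ bits.
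Operating on a word, or passing it to a neighbor, costs constant time and energy.
The \textit{index} of a processor is its position in z-order, obtained by interleaving the bits of its coordinates.
\textit{Peak power} is the largest number of processors active at one time.
Logarithms are to base 2.

\subsection{Squirrels}

Following Stout, we picture the active processors as the positions of \textit{squirrels}.
A squirrel remembers $O(1)$ words, including $n$, $s$, its own number, and the time.
In one step it can read and write the processor it occupies and move to a neighbor.
An algorithm for $s$ squirrels gives a mesh algorithm with peak power $s$, provided that only $O(1)$ squirrels are ever at the same processor.

\subsection{Tours and Rounds}

The \textit{blocks} are the whole mesh, its quadrants, their quadrants, and so on.
The \textit{rim} of a block consists of its first and last rows and columns.

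A block $Q$ of side $m \geq 2$ has a \textit{tour}, a closed walk $v_0, v_1, \ldots, v_L = v_0$ defined as follows.
Take the quadrants in clockwise order.
Go once around the rim of each, starting and ending at its corner nearest the center of $Q$, and then step to the central corner of the next quadrant.
While going around, step across each edge leading to another quadrant of $Q$ and immediately step back.
Each quadrant contributes $(2m-4)+1+2m$ steps, so $L = 16m-12$.
A squirrel can follow the tour using a few counters, and the following are immediate.
\begin{itemize}
\item[(a)] The tour visits exactly the rims of the four quadrants, and visits each of their processors $O(1)$ times. In particular it covers the rim of $Q$.
\item[(b)] Every edge between two quadrants of $Q$ is a step of the tour.
\item[(c)] The tour can meet a smaller block only in that block's rim.
\end{itemize}

A \textit{round} on $Q$ is a serial computation of $L$ \textit{turns}.
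In turn $i = 1, \ldots, L$, a message of $O(1)$ words, possibly empty, is computed from the current contents of $v_{i-1}$ and $v_i$, and then every processor on the tour uses the message to update its own contents.
Computing a message, or updating one processor, must take constant time.

\begin{proposition} \label{prop:round}
Suppose $q \geq 1$ squirrels, numbered $0,\ldots,q-1$, are at distinct home processors in a block $Q$ of side $m \geq 2$.
They can carry out a round on $Q$ and return home in $\Theta(m^2/q + m)$ time, without leaving $Q$.
\end{proposition}
\textit{Proof:\,}
Write the tour twice in succession as $v_0, \ldots, v_{2L}$, and let $\delta = \lceil 34m/q \rceil$.
Turn $i$ is carried out by a \textit{trip} of squirrel $i \bmod q$.
Without pausing, the squirrel takes a shortest path to $v_0$, walks the tour twice, and takes a shortest path home, leaving so that
\[
\mbox{trip $i$ is at $v_j$ at time $i\delta + m + j$,} \qquad 0 \leq j \leq 2L .
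\]
It reads $v_{i-1}$ and $v_i$ in passing, forms message $i$, and delivers it to $v_i, \ldots, v_{2L}$, which covers the tour.
A message is stamped with the time it was formed, and a processor acts only on a message with a later stamp than any it has seen before.

\textit{The timetable is feasible.}
All of $Q$ is within distance $m$ of $v_0$, so trip $i$ starts no earlier than $i\delta$ and ends before $i\delta + 34m \leq (i+q)\delta$.
Thus each squirrel is home in time for its next trip.
At any moment the squirrels heading to $v_0$ are at distinct distances from it, as are those heading home.
Those on the tour have distinct values of $j$, and the rest are at distinct homes.
By (a), no processor holds more than $O(1)$ squirrels.
The round is allotted $L\delta + 34m = \Theta(m^2/q + m)$ steps.

\textit{The result is that of the serial round.}
When trip $i$ reaches $v_j$ with $j \geq i-1$, every trip $h < i$ has already delivered its message there, because it is ahead and $h \leq j$.
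Hence each processor on the tour acts on messages $1, 2, \ldots, L$ once each, in that order.
Also, when trip $i$ reads $v_{i-1}$ and $v_i$ they have acted on messages $1, \ldots, i-1$, and no later message has yet been formed.
By induction on $i$, the messages and updates are those of the serial round.
$\Box$

\section{Image Labeling} \label{sec:image}

Each processor holds one pixel of an image, with any number of colors, and we identify the pixel with the processor.
Join two pixels if they share an edge and have the same color.
The connected components of this graph are the \textit{figures}, and the \textit{components of a block} are those of the subgraph it induces.
Note that a component of a block which misses the rim is an entire figure.
Each pixel $p$ has a label $\ell(p)$, initially its index.
Call $p$ \textit{finished} if $\ell(p)$ is the least index in its figure.
To \textit{label the figures} is to finish every pixel.

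To \textit{flood} a block is to give each of its pixels the least label now present in that pixel's component of the block.
One squirrel can flood a block of side $b$ in $\Theta(b^2)$ time.
It scans the block, and at each pixel not yet reached by a search it makes two depth-first searches of that pixel's component, one to find the least label and one to write it.
A search keeps a mark and a back pointer at each pixel, takes time proportional to the size of the component, and ends where it began.

The following is Theorem~1 of~\cite{Stout22}.\footnote{The statement there is misprinted with $n$ in place of $n^2$; its proof and corollary have $n^2$. We write $\log 2s$ so that the bound makes sense for $s=1$. In both papers $\Theta$ describes the time of the algorithm, not a lower bound for the problem.}

\begin{theorem} \label{thm:label}
For $1 \leq s \leq n \log n$, the figures of an $n \times n$ image can be labeled with peak power $s$ in $\Theta((n^2 \log 2s)/s)$ time.
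\end{theorem}
\textit{Proof:\,}
Choose $k$ with $4^k \leq s < 4^{k+1}$, and call the blocks of side $b = n/2^k$ \textit{tiles}.
We use $4^k$ squirrels, one with its home at the lower left corner of each tile.
(If only the mesh's lower left processor is active at first, they can be put in place in $O(n)$ time by spreading along the bottom row and then up every $b$th column.)

Besides its label, each pixel stores a \textit{link}, initially empty, which is the location of one pixel.
We use three kinds of round on a block $Q$.
In the turn for a step from $u$ to $v$ they do the following to the pixels on the tour of $Q$.
\begin{description}
\item[\textnormal{\textsc{Merge}:}] If $u$ and $v$ have the same color, each pixel labeled with the larger of $\ell(u)$, $\ell(v)$ takes the smaller.
\item[\textnormal{\textsc{Link}:}] If $v$ is on the rim of $Q$, each pixel labeled $\ell(v)$ sets its link to $v$.
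\item[\textnormal{\textsc{Copy}:}] If $v$ is on the rim of $Q$, each pixel whose link is $v$ takes the label $\ell(v)$.
\end{description}
Here is the algorithm.
Blocks of equal size are handled in parallel, each by the squirrels living in it, numbered in row-major order of their homes.
\begin{enumerate}
\item Flood every tile.
\item For $m = 2b, 4b, \ldots, n$, run \textsc{Merge} and then \textsc{Link} on every block of side $m$.
\item For $m = n, n/2, \ldots, 2b$, run \textsc{Copy} on every block of side $m$.
\item Flood every tile.
\end{enumerate}
Every operation preserves the property that a pixel's label and link refer to pixels of its own figure.
If $k=0$ then step~1 finishes every pixel, so in proving correctness we assume $k \geq 1$.

\textit{Going up.}
We claim that \textsc{Merge} on $Q$ leaves each pixel of the tour labeled with the least index in its component of $Q$.
By (a), and by induction or step~1, each such pixel starts with the least index in its component of its quadrant.
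Imagine adding the edges that join the quadrants one at a time, as the tour crosses them.
An edge $uv$ unites the components whose least indices are $\ell(u)$ and $\ell(v)$, so its turn keeps each pixel of the tour labeled with the least index in its current component.
A turn for an edge already present changes nothing.
By (b) all of the edges get added, proving the claim.

\textit{Going down.}
Suppose the rim of $Q$ is finished when \textsc{Copy} on $Q$ begins.
Then the round writes only final labels, and we show that it finishes the whole tour.
Let $p$ be on the tour but not on the rim.
By (c), $p$ begins this round with the label and link left by \textsc{Merge} and \textsc{Link} on $Q$.
If its component of $Q$ misses the rim then that component is a figure, and $p$ is already finished by the claim.
Otherwise the claim shows that some rim pixel had the same label as $p$ during \textsc{Link}.
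So $p$ is linked to a rim pixel, and \textsc{Copy} finishes it.

The claim also shows that the rim of the whole mesh is finished after step~2.
By (a) and downward induction, the rims of all tiles are finished after step~3.
Now every component of a tile contains a finished pixel: either it meets the rim, or it is a figure, finished in step~1 and untouched since.
Hence step~4 finishes every pixel.

\textit{Time.}
A block of side $m$ has $q = (m/b)^2$ squirrels, so by Proposition~\ref{prop:round} a round on it takes $\Theta(b^2 + m)$ time.
There are $k$ values of $m$, forming a geometric sequence, so with the floods the total is
\[
\Theta\left((k+1)\,b^2 + n\right) \;=\; \Theta\left(\frac{n^2 \log 2s}{s} + n\right).
\]
The first term dominates whenever $s \leq n \log 2s$.
This is clear for $s \leq n$, and for $s > n$ it follows from $s \leq n \log n$.
$\Box$
\medskip

The application to mazes in~\cite{Stout22} follows as well.

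\begin{corollary}
For $1 \leq s \leq n \log n$, $s$ squirrels can determine in $O((n^2 \log 2s)/s)$ time whether two marked white sites of an $n \times n$ black/white maze are joined by a white path.
\end{corollary}
\textit{Proof:\,}
After labeling, each squirrel scans its tile.
The one or two that find marked sites carry those labels to a fixed corner of the mesh, where they are compared.
This adds $O(b^2+n)$ time.
$\Box$

\section{Final Remarks} \label{sec:final}

The proof uses no property of the indices except that they are distinct, and it does not use planarity.
If pixels sharing a corner are also considered adjacent, let the searches and the tour's crossings include diagonal steps, each made as two ordinary moves.
The tour still has length $\Theta(m)$, and only the constants change.
If $n$ is not a power of 2, pad the image with a new color and fold the padding back over the mesh, so that each processor stands for at most four.

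The term $b^2+m$ explains why $s > n$ needs no separate treatment.
On small blocks the time is governed by the number of squirrels.
On large blocks the trips may already be only one step apart, and then extra squirrels simply wait at home.
The time spent on such blocks is a geometric series with sum $O(n)$.

The simplicity has a price in how the energy is distributed.
A processor on the tour of a block of side $m$ is visited $\Theta(m)$ times per round, so our algorithm does not give the additional per-processor energy bound obtained by the modifications in~\cite[Section~4]{Stout22}.
Nor does it settle the question, raised in that paper, of whether the logarithmic factor in Theorem~\ref{thm:label} is necessary.

\begin{thebibliography}{9}

\bibitem{AlPr92}
H.~M. Alnuweiri and V.~K. Prasanna,
``Parallel architectures and algorithms for image component labeling'',
\textit{IEEE Trans.\ Pattern Analysis and Machine Intelligence} 14 (1992), 1014--1034.

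\bibitem{NaSa80}
D.~Nassimi and S.~Sahni,
``Finding connected components and connected ones on a mesh-connected parallel computer'',
\textit{SIAM J.\ Computing} 9 (1980), 744--757.

\bibitem{Nicol93}
C.~J. Nicol,
``A systolic architecture for labeling the connected components of multi-valued images in real time'',
\textit{Proc.\ IEEE Conf.\ on Computer Vision and Pattern Recognition}, 1993.

\bibitem{Savage81}
C.~Savage,
``A systolic data structure chip for connectivity problems'',
in \textit{VLSI Systems and Computations}, Springer, 1981.

\bibitem{StoutPeak}
Q.~F. Stout,
``Algorithms minimizing peak power on mesh-connected systems'', manuscript,
\url{https://web.eecs.umich.edu/~qstout/pap/SPAA06power.pdf}.

\bibitem{Stout15}
Q.~F. Stout,
``Optimal component labeling algorithms for mesh-connected computers and VLSI'',
arXiv:1502.01435, 2015. Announced in \textit{Abstracts AMS} 5 (1984), 148.

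\bibitem{Stout22}
Q.~F. Stout,
``Low power mesh algorithms for image problems'',
arXiv:2212.02640, 2022.

\bibitem{ThKu77}
C.~D. Thompson and H.~T. Kung,
``Sorting on a mesh-connected parallel computer'',
\textit{Comm.\ ACM} 20 (1977), 263--271.

\end{thebibliography}

\end{document}
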